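# A short proof of the asymptotics of the kernel type density estimator for decompounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Es, Gugushvili and Spreij introduced a kernel type estimator of the jump size density $f$ of a discretely observed compound Poisson process with known intensity. They obtained its pointwise bias, variance and limit distribution. We give a short and elementary proof of these results, assuming that $|t|^\beta\phi_f(t)$ is integrable for some $\beta>0$ and that the kernel is band-limited and of matching order. The proof writes the estimator as a constant, plus a centred sum of independent variables, plus a remainder whose $L^2$-norm is $O(1/(nh))$. As a by-product, the variance expansion and the asymptotic normality around the mean (where the density of the observations is positive) hold for all bandwidths with $h\to0$ and $nh\to\infty$. The earlier restriction $nh^{1+4\beta}\to0$ is not needed.

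*Keywords:* asymptotic normality; decompounding; distinguished logarithm; kernel estimation

## 1. Introduction

Consider the random sum
$$X=\sum_{j=1}^{N}Y_j,$$
in which the $Y_j$ are i.i.d. with an unknown density $f$, and $N$ is an independent Poisson variable with known mean $\lambda>0$. Such sums occur as increments of a compound Poisson process, for instance as the total amount claimed from an insurer in one period. Independent copies of $X$ are observed until $n$ nonzero values $Z_1,\dots,Z_n$ have been collected. The decompounding problem is to estimate $f$ from these values. The corresponding problem for the distribution function goes back to Buchmann and Grübel [3].

We recall the estimator of van Es, Gugushvili and Spreij [11, 12]. Write $\phi_u(t)=\int e^{ity}u(y)\,dy$ and $c=e^\lambda-1$. The $Z_j$ are i.i.d., and their density $g$ is that of $X$ given $N>0$. Hence
$$\phi_g=\frac1c\sum_{k\ge1}\frac{\lambda^k}{k!}\,\phi_f^k,\qquad\text{so that}\qquad \psi:=1+c\phi_g=e^{\lambda\phi_f}. \tag{1.1}$$
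For a kernel $w$ and a bandwidth $h>0$, put
$$g_{nh}(x)=\frac1{nh}\sum_{j=1}^n w\Big(\frac{x-Z_j}h\Big),\qquad \phi_{\rm emp}(t)=\frac1n\sum_{j=1}^ne^{itZ_j}.$$
Replacing $g$ by $g_{nh}$ turns $\psi$ into
$$\psi_{nh}(t)=1+c\,\phi_{\rm emp}(t)\phi_w(ht).$$
If $\psi_{nh}$ has no zeros, let $\operatorname{Log}\psi_{nh}$ be its distinguished logarithm, that is, the unique continuous logarithm that equals $\lambda$ at $t=0$, and set
$$f_{nh}(x)=\frac1{2\pi\lambda}\int_{-1/h}^{1/h}e^{-itx}\operatorname{Log}\psi_{nh}(t)\,dt.$$
Otherwise set $f_{nh}(x)=0$. The estimator is the truncation of this quantity at a level $M_n>0$:
$$\hat f_{nh}(x)=(M_n\wedge f_{nh}(x))\vee(-M_n).$$

The main result of [11, 12] is that $\hat f_{nh}(x)$ has the asymptotics of an ordinary kernel estimator. The proof in [11] expands the logarithm around $\psi$ and bounds the remainder by the integrated squared error of $g_{nh}$. It therefore needs Hölder and Nikol'ski smoothness of $g$, a bound on the mean of that error, and a U-statistic computation of its variance. Since the error contains the squared bias of $g_{nh}$, the condition $nh^{1+4\beta}\to0$ appears. An exponential inequality of Devroye [6] and a discussion of how often $\psi_{nh}$ winds around zero are also used.

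We expand instead around the expectation $\psi_h=\mathrm E[\psi_{nh}]$, by means of the factorization
$$\psi_{nh}=\psi\cdot\frac{\psi_h}{\psi}\cdot\frac{\psi_{nh}}{\psi_h}. \tag{1.2}$$
The first factor has the logarithm $\lambda\phi_f$. The second is deterministic and carries the smoothing bias. The third has mean one and carries all the randomness. Only the third needs a probabilistic treatment, and its quadratic remainder is bounded by one application of Minkowski's inequality. The truncation turns out to be a quadratic remainder too. None of the steps listed in the previous paragraph is then required, and the only probabilistic limit theorem we quote is Lyapunov's.

From [11] we keep the removal of an exceptional event, the quadratic bound for the logarithm, and the comparison with $g_{nh}$. A related expansion was used for decompounding under Gaussian noise by Gugushvili [8]. He works with the sinc kernel, for which the two centres of expansion coincide on $[-1/h,1/h]$. The grid argument in Lemma 3.1 is a standard one for empirical characteristic functions; compare Csörgő and Totik [5]. Among later papers, Coca [4] proves functional limit theorems for the jump distribution, and Duval and Kappus [7] bound the $L^2$-risk of a spectral cut-off estimator. Those results concern other estimators and other criteria.

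Section 2 states the conditions and the results, and Section 3 contains the proofs.

## 2. Asymptotic properties of the estimator

Fix $\beta>0$ and a point $x\in\mathbb R$. The case presented in [12] is $\beta=2$.

**Condition F.** The function $|t|^\beta\phi_f(t)$ is integrable.

**Condition W.** The kernel $w$ is real and integrable, and

1. $\int w(u)\,du=1$ and $\int|u|^\beta|w(u)|\,du<\infty$;
2. $\int u^jw(u)\,du=0$ for all integers $j$ with $1\le j<\beta$;
3. $\phi_w$ vanishes outside $[-1,1]$.

**Condition H.** The bandwidth $h=h_n$ satisfies $h\to0$ and $nh\to\infty$.

**Condition M.** We have $M_n\to\infty$ and $M_n=O(n^\alpha)$ for some $\alpha>0$.

These conditions are implied by those of the same names in [12], and by those of [11] when the order of the kernel is understood as in Remark 2.1 below. By (1.1) we have $|\phi_g|\le|\phi_f|$. Thus $\phi_f$, $\phi_g$ and $\phi_w$ are integrable, and we use the bounded continuous versions of $f$, $g$ and $w$ given by Fourier inversion.

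We begin with the bias.

**Proposition 2.1.** *Under Conditions F, W, H and M,*
$$\mathrm E[\hat f_{nh}(x)]-f(x)=O\Big(h^\beta+\frac1{nh}\Big). \tag{2.1}$$
*If $\beta=2$, then*
$$\mathrm E[\hat f_{nh}(x)]-f(x)=B(x)h^2+o(h^2)+O\Big(\frac1{nh}\Big), \tag{2.2}$$
*where, with $\sigma^2=\int u^2w(u)\,du$,*
$$B(x)=-\frac{\sigma^2(e^\lambda-1)}{4\pi\lambda}\int_{-\infty}^\infty e^{-itx}\frac{t^2\phi_g(t)}{(e^\lambda-1)\phi_g(t)+1}\,dt.$$

**Remark 2.1.** The minus sign in $B(x)$ agrees with [11, Remark 2.1]; it is missing in [12]. Further, the definition of kernel order printed in [11] lists vanishing moments only up to order $\lfloor\beta\rfloor-1$. With the symmetry assumed there, this gives Condition W.2, unless $\beta>2$ is a noninteger with even integer part. In that case the moment of order $\lfloor\beta\rfloor$ has to vanish as well, as in the usual definition [10]. Otherwise (2.1) can fail, as (2.2) shows for a normal density $f$, $\beta=5/2$ and $\sigma^2\ne0$.

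Next we consider the variance.

**Proposition 2.2.** *Under Conditions F, W, H and M,*
$$\operatorname{Var}[\hat f_{nh}(x)]=\frac{\tau^2}{nh}+o\Big(\frac1{nh}\Big),\qquad \tau^2=\frac{(e^\lambda-1)^2}{\lambda^2}\,g(x)\int_{-\infty}^\infty w(u)^2\,du.$$

Together the two propositions give the mean squared error.

**Corollary 2.1.** *Under Conditions F, W, H and M, the mean squared error of $\hat f_{nh}(x)$ is $O(h^{2\beta}+1/(nh))$, and so the estimator is consistent. If $\beta=2$, it equals*
$$B(x)^2h^4+\frac{\tau^2}{nh}+o(h^4)+o\Big(\frac1{nh}\Big).$$

A bandwidth of order $n^{-1/(2\beta+1)}$ thus gives a mean squared error $O(n^{-2\beta/(2\beta+1)})$. If $\beta=2$, $B(x)\ne0$ and $g(x)>0$, the leading terms are minimized by $h=(\tau^2/(4B(x)^2n))^{1/5}$, and the mean squared error is then of order $n^{-4/5}$.

The limit distribution is described by the following two theorems, which correspond to Propositions 5 and 6 of [12].

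**Theorem 2.1.** *Let Conditions F, W, H and M hold. If $g(x)\neq0$ and $nh^{2\beta+1}\to0$, then*
$$\frac{\hat f_{nh}(x)-f(x)}{\sqrt{\operatorname{Var}[\hat f_{nh}(x)]}}\xrightarrow{\ \mathcal D\ }N(0,1).$$

**Theorem 2.2.** *Let Conditions F, W, H and M hold. If $g(x)\ne0$, then*
$$\frac{\hat f_{nh}(x)-\mathrm E[\hat f_{nh}(x)]}{\sqrt{\operatorname{Var}[\hat f_{nh}(x)]}}\xrightarrow{\ \mathcal D\ }N(0,1).$$

In [11, 12], Proposition 2.2, Corollary 2.1 and Theorem 2.2 carry the further assumption $nh^{1+4\beta}\to0$, which for $\beta=2$ reads $nh^9\to0$.

The one remaining numbered result of [12] is a minimax lower bound, stated there for $\lambda<\log2$. It is independent of the results above. We include it for completeness, since a standard argument gives it for every $\lambda$.

**Proposition 2.3.** *Let $K>0$, and let $\mathcal F$ be a class of continuous densities that contains every compactly supported $C^\infty$ density with $\int t^2|\phi_f(t)|\,dt\le K$. Then*
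$$\liminf_{n\to\infty}\ \inf_{\tilde f}\ \sup_{f\in\mathcal F}\ n^{4/5}\,\mathrm E\big[(\tilde f-f(x))^2\big]>0,$$
*where $\tilde f$ ranges over all estimators based on $Z_1,\dots,Z_n$.*

The densities satisfying the smoothness condition of [12] form such a class. As in [11, 12], the upper bounds are for a fixed $f$. We do not address the conjecture of [12] that $\hat f_{nh}$ attains the rate uniformly.

## 3. Proofs

Except in the last proof, Conditions F, W, H and M are in force. We take $n$ sufficiently large, and $C$ denotes constants that do not depend on $n$ or $t$. We write $\|\xi\|_p=(\mathrm E|\xi|^p)^{1/p}$ and
$$D(t)=\phi_{\rm emp}(t)-\phi_g(t),\qquad I[u]=\frac1{2\pi\lambda}\int_{-1/h}^{1/h}e^{-itx}u(t)\,dt.$$
Every function $u$ to which we apply $I$ satisfies $u(-t)=\overline{u(t)}$, so $I[u]$ is real. By $\log$ we mean the principal branch, whose power series gives
$$|\log(1+\zeta)-\zeta|\le|\zeta|^2\quad\text{and}\quad|\log(1+\zeta)|\le2|\zeta|\qquad\text{for }|\zeta|\le\tfrac12. \tag{3.1}$$

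**Lemma 3.1.** *We have $\sup_t\|D(t)\|_4=O(n^{-1/2})$. For each $\delta>0$, the probability that $\sup_{|t|\le1/h}|D(t)|>\delta$ tends to zero faster than every power of $1/n$.*

**Proof.** If $\bar U$ is the average of $n$ i.i.d. centred complex variables bounded by $2$, then for each integer $k\ge1$,
$$\mathrm E|\bar U|^{2k}\le(2k)^{2k}n^{-k}. \tag{3.2}$$
Indeed, when $|n\bar U|^{2k}$ is multiplied out, a term has mean zero if some index occurs in it exactly once. Each other term involves at most $k$ distinct indices, so there are at most $k^{2k}n^k$ of them, each bounded by $2^{2k}$. Taking $k=2$ gives the first assertion.

By dominated convergence, we can fix $\eta>0$ such that the variables $V_j=2\wedge\eta|Z_j|$ have mean at most $\delta/4$. Let $\bar V$ be their average. For $|t-s|\le\eta$ we have $|e^{itZ_j}-e^{isZ_j}|\le V_j$, and therefore
$$|D(t)|\le|D(s)|+\bar V+\mathrm EV_1\le|D(s)|+|\bar V-\mathrm EV_1|+\delta/2.$$
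So if the supremum exceeds $\delta$, then either $|\bar V-\mathrm EV_1|>\delta/4$, or $|D(s)|>\delta/4$ at one of the $O(n)$ points $s\in\eta\mathbb Z\cap[-1/h,1/h]$. By (3.2) and Markov's inequality, this has probability $O(n^{1-k})$ for every $k$. ∎

We now use (1.2). With $\psi_h(t)=1+c\phi_g(t)\phi_w(ht)$, it reads $\psi_{nh}=e^{\lambda\phi_f}(1+b)(1+z)$, where
$$b(t)=\frac{c\,\phi_g(t)(\phi_w(ht)-1)}{\psi(t)},\qquad z(t)=\frac{c\,\phi_w(ht)D(t)}{\psi_h(t)}.$$
Here $|\psi|\ge e^{-\lambda}$, the function $\phi_g$ vanishes at infinity, and $\phi_w(ht)\to1$ boundedly and uniformly on compact sets. Hence $\sup_t|b(t)|\to0$, and for large $n$
$$|b|\le\tfrac12,\qquad|\psi_h|=|\psi|\,|1+b|\ge\tfrac12e^{-\lambda},\qquad|z|\le C|D|. \tag{3.3}$$
Define $m_h$, $L_n$ and $R_n$ by
$$m_h=I[\lambda\phi_f+\log(1+b)],\qquad L_n=I[z],\qquad \hat f_{nh}(x)=m_h+L_n+R_n. \tag{3.4}$$
The numbers $m_h$ are deterministic. They are bounded, because $|\log(1+b)|\le C|\phi_f|$.

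**Lemma 3.2.** *We have $\mathrm EL_n=0$, $nh\,\mathrm EL_n^2\to\tau^2$ and $\mathrm EL_n^4=O((nh)^{-2})$. If $g(x)\ne0$, then $\sqrt{nh}\,L_n\xrightarrow{\mathcal D}N(0,\tau^2)$.*

**Proof.** Since $z(t)=c\phi_w(ht)D(t)-(\psi_h(t)-1)z(t)$, Fourier inversion gives
$$L_n=\frac c\lambda\big(g_{nh}(x)-\mathrm E[g_{nh}(x)]\big)-I[(\psi_h-1)z].$$
By Minkowski's integral inequality, the last term has $L^2$-norm at most $C\int|\phi_g(t)|\,\|D(t)\|_2\,dt=O(n^{-1/2})$, which is $o((nh)^{-1/2})$. As $g$ is bounded and continuous,
$$nh\operatorname{Var}[g_{nh}(x)]=\int w(u)^2g(x-hu)\,du-h\Big(\int w(u)g(x-hu)\,du\Big)^2\to g(x)\int w(u)^2\,du.$$
Hence $nh\,\mathrm EL_n^2\to\tau^2$.

Inserting $D(t)=n^{-1}\sum_j(e^{itZ_j}-\phi_g(t))$ in $I[z]$ shows that $L_n=\sum_{j=1}^n\xi_j$, where the $\xi_j$ are i.i.d., real and centred. By (3.3), $|\xi_j|\le C/(nh)$. Therefore
$$\sum_j\mathrm E\xi_j^4\le\frac{C\,\mathrm EL_n^2}{(nh)^2}=O((nh)^{-3}),\qquad \mathrm EL_n^4\le3(\mathrm EL_n^2)^2+\sum_j\mathrm E\xi_j^4=O((nh)^{-2}).$$
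Lyapunov's theorem [1, Theorem 27.3] states that sums of independent centred variables satisfy $L_n/\|L_n\|_2\xrightarrow{\mathcal D}N(0,1)$ whenever $\sum_j\mathrm E\xi_j^4/(\mathrm EL_n^2)^2\to0$. If $g(x)\neq0$, then $\tau^2>0$ and this ratio is $O(1/(nh))$. ∎

**Lemma 3.3.** *We have $\|R_n\|_2=O(1/(nh))$.*

**Proof.** Let $A$ be the event that $\sup_t|z(t)|\le1/2$. On $A$ the function $\psi_{nh}$ has no zeros, and
$$\operatorname{Log}\psi_{nh}=\lambda\phi_f+\log(1+b)+\log(1+z),$$
because the right-hand side is a continuous logarithm of $\psi_{nh}$ that equals $\lambda$ at zero. By (3.1) and (3.3), it follows that on $A$
$$|f_{nh}(x)-m_h-L_n|=\big|I[\log(1+z)-z]\big|\le C\int_{-1/h}^{1/h}|D(t)|^2\,dt.$$

The truncation map $\Pi(y)=(M_n\wedge y)\vee(-M_n)$ is $1$-Lipschitz, so on $A$ the same bound holds for $|\hat f_{nh}(x)-\Pi(m_h+L_n)|$. For large $n$ we have $|m_h|\le M_n-1$, and then
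$$|\Pi(m_h+L_n)-(m_h+L_n)|\le(|L_n|-1)^+\le L_n^2.$$
On $A^c$ we simply use $|R_n|\le2M_n+|L_n|\le2M_n+C/h$. Minkowski's inequality now yields
$$\|R_n\|_2\le C\int_{-1/h}^{1/h}\|D(t)\|_4^2\,dt+\|L_n\|_4^2+\Big(2M_n+\frac Ch\Big)\mathrm P(A^c)^{1/2}.$$
The first two terms are $O(1/(nh))$ by Lemmas 3.1 and 3.2. Since $z$ vanishes outside $[-1/h,1/h]$, Lemma 3.1 and (3.3) show that $\mathrm P(A^c)$ decays faster than every power of $1/n$. The factor $2M_n+C/h$ grows at most polynomially, so the third term is $O(1/n)$. ∎

**Proof of Proposition 2.1.** By (3.4) and Lemmas 3.2 and 3.3, $\mathrm E[\hat f_{nh}(x)]=m_h+O(1/(nh))$. By Fourier inversion,
$$m_h-f(x)=I[\log(1+b)]-\frac1{2\pi}\int_{|t|>1/h}e^{-itx}\phi_f(t)\,dt.$$
The last integral has modulus at most $h^\beta\int_{|t|>1/h}|t|^\beta|\phi_f(t)|\,dt=o(h^\beta)$.

Let $r$ be the largest integer strictly below $\beta$. The Taylor polynomial of degree $r$ approximates $e^{iy}$ to within $2(|y|^r\wedge|y|^{r+1})\le2|y|^\beta$. Condition W therefore gives $|\phi_w(s)-1|\le C|s|^\beta$, and so
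$$h^{-\beta}|\log(1+b(t))|\le C|t|^\beta|\phi_f(t)|. \tag{3.5}$$
The right-hand side is integrable, which proves (2.1).

If $\beta=2$, then $\phi_w(s)=1-\sigma^2s^2/2+o(s^2)$ as $s\to0$. Thus, for each $t$,
$$h^{-2}\log(1+b(t))\to-\frac{\sigma^2c\,t^2\phi_g(t)}{2\psi(t)}.$$
By (3.5) and dominated convergence, $h^{-2}I[\log(1+b)]\to B(x)$. This proves (2.2). ∎

**Proof of Proposition 2.2 and Corollary 2.1.** By (3.4),
$$\sqrt{nh}\,\big(\hat f_{nh}(x)-\mathrm E[\hat f_{nh}(x)]\big)=\sqrt{nh}\,L_n+\sqrt{nh}\,(R_n-\mathrm ER_n). \tag{3.6}$$
The last term tends to zero in $L^2$ by Lemma 3.3. Hence $nh\operatorname{Var}[\hat f_{nh}(x)]\to\tau^2$ by Lemma 3.2. Adding the squared bias gives the corollary. ∎

**Proof of Theorems 2.1 and 2.2.** By Lemmas 3.2 and 3.3 and Slutsky's lemma, (3.6) converges in distribution to $N(0,\tau^2)$. With Proposition 2.2, this proves Theorem 2.2. If $nh^{2\beta+1}\to0$, then the bias is $o((nh)^{-1/2})$ by (2.1), and Theorem 2.1 follows. ∎

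**Proof of Proposition 2.3.** We use the two-point method [10, Chapter 2], in a Cauchy–Schwarz form similar to that of Brown and Low [2]. The two models are compared through the unobserved jumps, as in Gugushvili, van der Meulen and Spreij [9].

Choose compactly supported $C^\infty$ functions $f_0$ and $v$ such that $f_0$ is a density, $f_0(x)>0$, $\int v=0$ and $v(0)>0$. After dilating $f_0$ about $x$ and multiplying $v$ by a small positive constant, both $\int t^2|\phi_{f_0}|$ and $\int t^2|\phi_v|$ are at most $K/2$. Put $\varepsilon=n^{-1/5}$ and
$$f_1(y)=f_0(y)+\varepsilon^2v\big((y-x)/\varepsilon\big).$$
For large $n$, both $f_0$ and $f_1$ belong to $\mathcal F$, and they differ only on a neighbourhood of $x$ where $f_0\ge f_0(x)/2$. Hence $\rho=\int_{f_0>0}f_1^2/f_0=1+O(\varepsilon^5)=1+O(1/n)$.

Let $N^+$ be distributed as $N$ given $N>0$. Each $Z_j$ can be realized as a function of an independent copy of $(N^+,Y_1,\dots,Y_{N^+})$. The likelihood ratio of one copy is $\prod_{j\le N^+}f_1(Y_j)/f_0(Y_j)$, and its second moment under $f_0$ is $(e^{\lambda\rho}-1)/c=1+O(1/n)$. Writing $\mathrm E_i$ for expectation under $f_i$, we conclude that the likelihood ratio $\Lambda$ of $n$ copies satisfies $\mathrm E_0\Lambda^2\le C$. For every estimator $\tilde f$, the triangle and Cauchy–Schwarz inequalities now give
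$$n^{-2/5}v(0)\le\mathrm E_1|\tilde f-f_1(x)|+\mathrm E_0\big[\Lambda|\tilde f-f_0(x)|\big]\le(1+\sqrt C)\max_{i=0,1}\big(\mathrm E_i[(\tilde f-f_i(x))^2]\big)^{1/2}.$$
Squaring completes the proof. ∎
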